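# How Large Must the Penalty Be? The Statistical Price of First-Order Bilevel Data Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order bilevel methods such as ScaleBiO replace the inner problem by a penalty with multiplier $\alpha$. Their theory sends $\alpha$ to infinity and certifies stationarity, while their implementations keep $\alpha$ fixed. We determine what a fixed penalty costs when the losses are smooth and strongly convex and the target is an unknown mixture of $m$ training sources. With unlimited validation data it costs nothing: for every $\alpha>0$, every stationary point is a globally optimal mixture. With $n$ validation samples of effective dimension $d$, and $\alpha$ above an explicit regularity threshold, every stationary point has excess risk $\tilde O((m+d/\alpha)/n)$. Both terms are unavoidable, and the second can put all the weight on the wrong source. The penalty should therefore be of order $d/m$, whatever the desired accuracy. Reflecting one of the two trained models through the other cancels the leading penalty term. For quadratic losses with $d=O(n)$, a constant penalty then attains $\tilde O(m/n)$. A single-loop block-coordinate algorithm reaches these global guarantees at rate $O(K^{-1/2})$ in $K$ iterations.

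## 1 Introduction

The proportions in which data sources are mixed strongly affect the trained model. Bilevel optimization learns them from a validation set. Given source losses $f_1,\dots,f_m$ and a validation loss $V$, it solves
$$\min_{p\in\Delta}V(u_p),\qquad u_p=\arg\min_u f_p(u),\qquad f_p=\sum_i p_if_i, \tag{1}$$
where $\Delta$ is the probability simplex. ScaleBiO (Pan et al., 2024) makes this practical for large language models by minimizing instead
$$\Gamma^\alpha(p)=\min_w\,[V(w)+\alpha f_p(w)]-\alpha\min_u f_p(u). \tag{2}$$

The analysis of ScaleBiO takes $\alpha=K^{1/7}$ and bounds a gradient norm. Its multilingual experiment shows something stronger. With $\alpha=10$ and 1,000 validation samples, it nearly recovers a hidden 6:4 mixture. Yet the model $w$ in (2) is trained on the validation set, and could memorize it. This raises the question:

> *How large must the penalty be for the learned mixture to be optimal on unseen data?*

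Our contributions are as follows.

- **An exact penalty.** For mixture targets and unlimited validation data, every $\alpha>0$ is exact. The function $\Gamma^\alpha$ can be nonconvex, but it has no spurious stationary points (Theorem 1).
- **A sharp price.** With $n$ samples, a finite penalty adds excess risk of order $\kappa^2s^2d/(\alpha\mu n)$. Here $\kappa$ is the condition number, $\mu$ the strong convexity constant and $s$ the noise scale. The upper and lower bounds on this term match in all these parameters (Theorems 2 and 3).
- **A remedy.** A reflected hypergradient cancels this term to leading order and needs no additional training (Theorem 2).
- **Global convergence.** A variant of ScaleBiO with fixed $\alpha$ attains these bounds in polynomial time (Theorem 4).

## 2 Related Work

### 2.1 Bilevel Optimization

Penalty methods (Kwon et al., 2023; Shen and Chen, 2023; Chen et al., 2025) treat $\alpha$ as an approximation parameter that grows with the required accuracy. For general stochastic problems, the optimal first-order complexity of reaching $\epsilon$-stationarity is $\epsilon^{-6}$ (Pan and Yang, 2026). TANDEM (Wang et al., 2025) applies (2) to data mixing, proves stationarity, and runs with penalty 1. Roy et al. (2023) study stationarity for (1), and El Khoury et al. (2026) give finite-sample stationarity bounds for bilevel least squares. Xiao and Chen (2024) prove global convergence for certain linear models. We know of no earlier result on how the size of the penalty affects the test risk of learned weights.

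We borrow two ideas. Our reflection is a central difference, a device used to reduce approximation error by Laborieux et al. (2021), Chen et al. (2026) and Pan and Yang (2026). What is new is its effect on overfitting. The use of a one-point (Minty) inequality to analyze mirror descent follows Zhou et al. (2017).

### 2.2 Data Reweighting

That matching the target distribution solves (1) is known (Ivanova and Ablin, 2023; Wang et al., 2025). The difficulty is to find the match.

Faw et al. (2020) consider mixture targets and strongly convex losses. They search the simplex with a tree and assume exact validation losses. Mansour et al. (2021) obtain excess risk $\tilde O(\sqrt{m/n})$ by enumerating an exponentially large cover. They also propose the minimax form of (2), with an unbounded multiplier, and solve it heuristically. Das et al. (2026) prove global convergence assuming that (1) is convex in $p$. Thudi et al. (2025) show that convexity can arise in the limit of rich model classes. Our weight update is the exponentiated gradient step also used by Xie et al. (2023) and Fan et al. (2024).

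| Work | Outer structure | Method | Guarantee |
|---|---|---|---|
| Pan et al. (2024) | general | $\alpha=K^{1/7}$ | squared gradient $O(K^{-2/7})$ |
| Faw et al. (2020) | mixture target | tree search | global, exact validation |
| Mansour et al. (2021) | near-mixture target | $(m/\epsilon)^{m-1}$ training runs | $\tilde O(\sqrt{m/n})$ |
| Das et al. (2026) | assumed convex | approximate Hessians | global, up to Hessian error |
| **This work** | near-mixture target | first order, fixed $\alpha$ | $\tilde O((m+d/\alpha)/n)+O(K^{-1/2})$ |

*Table 1: Guarantees for learned mixtures. The two statistical rates are stated for exact mixture targets. The cover-based bound of Mansour et al. does not need convex losses.*

## 3 Methods

### 3.1 Problem Formulation

Source $i\in\{1,\dots,m\}$, with $m\ge2$, is a distribution $P_i$ with loss $f_i(w)=\mathbb E_{P_i}\ell(w;z)$. The target $P_{\rm val}$ has loss $L_{\rm val}$. Unless stated otherwise, $V$ is the average of $\ell(\cdot\,;z)$ over $n$ independent target samples. We judge weights by the model retrained on them:
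$$\mathcal E(p)=L_{\rm val}(u_p)-\min_wL_{\rm val}(w).$$

**Assumption 1.**
1. Each $\ell(\cdot\,;z)$ is convex, with a $\rho$-Lipschitz Hessian of norm at most $\beta$.
2. The functions $f_1,\dots,f_m,L_{\rm val}$ are $\mu$-strongly convex, and $\|\nabla f_i(u_p)\|\le G$ for all $i,p$.

Write $\kappa=\beta/\mu$. A finite $G$ exists by compactness of $\Delta$.

**Assumption 2.** There are $q\in\Delta$, $\delta\ge0$, $s>0$ and $d\ge1$ such that, for every $p\in\Delta$:
1. $\|\nabla L_{\rm val}(u_p)-\nabla f_q(u_p)\|\le\delta$.
2. For $z\sim P_{\rm val}$, the vector $X=\nabla\ell(u_p;z)-\nabla L_{\rm val}(u_p)$ satisfies $\mathbb Ee^{\langle v,X\rangle}\le e^{v^\top\Sigma_pv/2}$ for all $v$, where $\|\Sigma_p\|\le s^2$ and $\operatorname{tr}\Sigma_p\le s^2d$.

A mixture target $P_{\rm val}=\sum_iq_iP_i$ has $\delta=0$. The number $d$ is an effective dimension and may exceed $n$.

### 3.2 The Penalized Hypergradient and Its Reflection

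Let $w_p=\arg\min_w[V(w)+\alpha f_p(w)]$. By Danskin's theorem, the gradient of $\Gamma^\alpha$ is the **standard read-out**
$$g_i(p)=\alpha\,[f_i(w_p)-f_i(u_p)].$$
We also study the **reflected read-out**, which uses the same two trained models:
$$g_i(p)=\tfrac\alpha2\,[f_i(w_p)-f_i(2u_p-w_p)].$$
For either one, put
$$\operatorname{gap}(p)=\max_{r\in\Delta}\langle g(p),p-r\rangle .$$
We call $p$ an *equilibrium* if $\operatorname{gap}(p)=0$. Equilibria exist because $g$ is continuous. For the standard read-out they are the stationary points of $\Gamma^\alpha$ on $\Delta$.

### 3.3 Proposed Algorithm

Algorithm 1 keeps the single loop and the independently sampled parameter blocks of ScaleBiO. It omits the softmax Jacobian from the update of the logits. Let $Q_1,\dots,Q_J$ project onto disjoint coordinate blocks that cover the parameters.

**Algorithm 1.** Start from $u_0,w_0$ and $\lambda_0=0$. For $k=0,\dots,K-1$:

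1. Set $p_k=\operatorname{softmax}(\lambda_k)$. Independently draw uniform blocks $j_k,r_k$, one sample $z_i\sim P_i$ per source, and a uniform validation point $z_0$.
2. Set $u_{k+1}=u_k-\eta Q_{j_k}\sum_ip_{k,i}\nabla\ell(u_k;z_i)$.
3. Set $w_{k+1}=w_k-\eta Q_{r_k}\big[\sum_ip_{k,i}\nabla\ell(w_k;z_i)+\alpha^{-1}\nabla\ell(w_k;z_0)\big]$.
4. Form $\hat g_k$ from the chosen read-out, with $\ell(\cdot\,;z_i),u_k,w_k$ in place of $f_i,u_p,w_p$. Set $\lambda_{k+1}=\lambda_k-\gamma\hat g_k$.

Output $\tilde p$, chosen uniformly from $p_0,\dots,p_{K-1}$.

### 3.4 Theoretical Results

The first result isolates the geometry. Its main inequality does not need convexity.

**Theorem 1 (every penalty is exact).** *Let $V=L_{\rm val}=f_q$ and $\alpha>0$. Suppose only that each $f_i$ is $\beta$-smooth and that the minima in (2) are attained. For any choice of global minimizers $u_p,w_p$, the standard read-out satisfies*
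$$\langle g(p),p-q\rangle\ge\frac{\alpha}{1+\alpha}\cdot\frac{\|\nabla f_q(u_p)\|^2}{2\beta}. \tag{3}$$
*Under Assumption 1, it follows that $\mathcal E(p)\le\kappa(1+1/\alpha)\operatorname{gap}(p)$. The stationary points of $\Gamma^\alpha$, its global minimizers, and the solutions of (1) then coincide.*

For finite samples, fix a failure probability $\delta_0\in(0,1)$ and define
$$A=2G(\kappa+\rho G/\mu^2),\qquad \tau=m\log\big(3+3An\sqrt d/s\big)+\log(5/\delta_0),$$
$$\nu=\delta+s\sqrt{8\tau/n},\qquad \zeta=\nu+s\sqrt{d/n},\qquad \iota=\min\{1,\sqrt{8\tau/n}\},\qquad \theta=\rho\zeta/\mu^2.$$
Thus $\tau=\tilde O(m)$. The quantity $\zeta$ bounds the whole error in the validation gradient, while $\nu$ bounds the part that matters for choosing among $m$ sources.

**Theorem 2 (the price of a finite penalty).** *Let Assumptions 1 and 2 hold and fix $\alpha\ge16(\kappa+\theta)$. With probability at least $1-\delta_0$, every $p\in\Delta$ satisfies*
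$$\mathcal E(p)\le4\kappa\operatorname{gap}(p)+\mathcal E_{\rm stat},\qquad \mathcal E_{\rm stat}=\frac\kappa\mu\Big(21\nu^2+8\,\Pi\,\frac{s^2d}{n}\Big),$$
*where*
$$\Pi=\Pi_0+\frac{64(\kappa\iota+\theta)^2}{\alpha^2},\qquad \Pi_0=\begin{cases}\kappa/\alpha&\text{for the standard read-out},\\ 3\theta/\alpha^2&\text{for the reflected read-out}.\end{cases}$$

**Corollary 1.** *In Theorem 2, let $\delta=0$ and let $p$ be any equilibrium.*

*(a) For the standard read-out with $\alpha\ge\theta^2/\kappa$,*
$$\mathcal E(p)=O\Big(\frac{\kappa s^2}{\mu n}\Big(\tau+\frac{\kappa d}{\alpha}\Big)\Big).$$
*If $n\ge\rho^2s^2\tau/\mu^4$, then $\alpha\ge64\kappa(1+d/\tau)$ meets both conditions on $\alpha$ and gives $\mathcal E(p)=O(\kappa s^2\tau/(\mu n))$.*

*(b) For the reflected read-out and quadratic losses, $\alpha\ge16\kappa\max\{1,\sqrt{d/n}\}$ already gives $\mathcal E(p)=O(\kappa s^2\tau/(\mu n))$. For any fixed instance, quadratic or not, and fixed $\alpha>16\kappa$, the term containing $\Pi$ is $\tilde O(n^{-3/2})$.*

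Neither term in part (a) can be removed.

**Theorem 3 (lower bounds).** *Fix $\mu,s>0$ and positive integers $n,d$.*

*(i) For any $\alpha_0\ge\kappa\ge2$, there is a two-source instance of Assumptions 1 and 2 with $\rho=\delta=0$ and $q=e_1$ that has the following property. With probability at least $1-e^{-d/11}$, the vertex $e_2$ is a strict local minimizer of $\Gamma^\alpha$ for every $\alpha\in[\kappa,\alpha_0]$, although*
$$\mathcal E(e_2)=\frac{\kappa^2s^2d}{288\,\alpha_0\mu n}.$$
*If $\kappa=2$, it is the only stationary point. On the same instance, $e_1$ is always the only solution of (1) and the only equilibrium of the reflected read-out.*

*(ii) If $2\le m\le d$ and $n\ge m^2$, every estimator has expected excess risk at least $s^2\lfloor m/2\rfloor/(720\mu n)$ on some instance with $\rho=\delta=0$, even if it knows the sources.*

Duplicating the second source extends the bad stationary point in (i) to any $m$. So when $d\ge m$, a penalty of order $\kappa d/m$ is necessary for all stationary points to achieve $\tilde O(\kappa s^2m/(\mu n))$, up to logarithms. By Corollary 1(a), it is also sufficient under the stated condition on $n$.

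For the algorithm we add one assumption. It holds, for example, for a Lipschitz loss with weight decay.

**Assumption 3.** $\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le G$ for all $w,z,z'$.

**Theorem 4 (global convergence).** *Let Assumptions 1 and 3 hold, and consider either of the following cases.*

*(a) $V=L_{\rm val}=f_q$, the point $z_0$ is drawn from $\sum_iq_iP_i$, $\alpha\ge1$, and the read-out is standard. Put $\Lambda=\alpha$ and $\mathcal E_{\rm stat}=0$.*

*(b) The hypotheses and the event of Theorem 2 hold, with either read-out. Put $\Lambda=\alpha+\zeta/\nu$.*

*For $K\ge4\kappa^2J\log m$, run Algorithm 1 with*
$$\eta=\frac1\mu\sqrt{\frac{J\log m}{K}},\qquad \gamma=\frac{\eta\mu^2}{400J\Lambda^2\kappa^2G^2}.$$
*With $T_0=\|u_0-u_{p_0}\|^2+\|w_0-w_{p_0}\|^2$ and the expectation taken over the algorithm,*
$$\mathbb E\,\mathcal E(\tilde p)\le12\,\mathcal E_{\rm stat}+O\Big(\Lambda^2\kappa^4\Big(\frac{G^2}\mu+\mu T_0\Big)\sqrt{\frac{J\log m}{K}}\Big).$$

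Appendix A contains the main lemmas, and Appendices B to D prove the theorems.

## 4 A Small-Scale Example

The instance of Theorem 3(i) can be solved in closed form. Let the model be $(x,y)\in\mathbb R\times\mathbb R^d$. The two sources have losses
$$\frac\mu2x^2+\frac\beta2\|y\|^2-\langle z,y\rangle\quad\text{with } z\sim N(0,s^2I_d),\qquad\text{and}\qquad \frac\beta2(x-c)^2+\frac\mu2\|y\|^2 ,$$
where $c>0$. The target is the first source. The second is wrong about $x$, but flatter in $y$.

For $p=(1-t,t)$, put $h_t=(1-t)\mu+t\beta$ and $k_t=(1-t)\beta+t\mu$. Then $u_p=(x_t,0)$ with $x_t=t\beta c/h_t$. Let $\bar z$ be the validation mean. Minimizing over $x$ and $y$ separately gives
$$\Gamma^\alpha(p)=\underbrace{\frac{\alpha\mu\beta^2c^2t^2}{2h_t(\mu+\alpha h_t)}}_{\varphi(t)}-\underbrace{\frac{\|\bar z\|^2}{2(\beta+\alpha k_t)}}_{\psi(t)}. \tag{4}$$

The term $\varphi$ measures the error in $x$ and favors the correct source. The term $\psi$ is what $w_p$ gains by fitting validation noise, and it favors the flat source. It has order $d/(\alpha n)$ and is absent from the exact objective $V(u_p)=\mu x_t^2/2$.

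## 5 Discussion

**Why does a small penalty prefer flat sources?** For quadratic losses,
$$\Gamma^\alpha(p)=V(u_p)-\tfrac12\nabla V(u_p)^\top(\nabla^2V+\alpha\nabla^2f_p)^{-1}\nabla V(u_p).$$
The validation noise in the last term resembles the complexity correction of Takeuchi (1976), divided by $\alpha$ and with its sign reversed. The method thus rewards mixtures that leave room to memorize the validation set. The reward enters the gradient through the curvature of $f_i$ between $u_p$ and $w_p$, and reflection cancels that curvature term.

**What should determine the penalty?** Within our setting, the threshold for $\alpha$ depends on the effective dimension per source and on the conditioning. It does not grow with the number of iterations.

## 6 Conclusion

For mixture targets, the penalty in first-order bilevel reweighting creates no bias at the population level. Its cost is statistical and has order $d/(\alpha n)$. A penalty of order $d/m$ makes this cost harmless, and reflection removes its leading term. In both cases a single-loop method finds globally near-optimal weights.

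## Limitations

Theorems 2 and 4 need strong convexity and fresh training samples, so they do not cover language models. We report no experiments. Their bounds contain a term of order $\kappa\delta^2/\mu$, which is large for targets far from every mixture.

The upper and lower bounds on the $m/n$ term differ by $\kappa$ and logarithms. We do not claim that the reflected bound or the constants in Theorem 4 are optimal. Stationarity is measured on the simplex, and a small gradient in softmax logits need not imply a small gap. Theorem 4 concerns Algorithm 1, not the original logit update.

## References

- L. Chen, J. Li, J. Zhang (2026). Faster gradient methods for highly-smooth stochastic bilevel optimization.
- L. Chen, Y. Ma, J. Zhang (2025). Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*.
- R. Das, N. Patel, M. Razaviyayn, V. Mirrokni (2026). Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510.
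- F. El Khoury, E. Pauwels, S. Vaiter, M. Arbel (2026). On generalization in bilevel least squares with overparameterized neural networks. arXiv:2611.10803.
- S. Fan, M. Pagliardini, M. Jaggi (2024). DoGE: Domain reweighting with generalization estimation. *ICML*.
- M. Faw, R. Sen, K. Shanmugam, C. Caramanis, S. Shakkottai (2020). Mix and Match. arXiv:1907.10154.
- D. Hsu, S. Kakade, T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*
- A. Ivanova, P. Ablin (2023). A challenge in reweighting data with bilevel optimization. arXiv:2310.17386.
- J. Kwon, D. Kwon, S. Wright, R. Nowak (2023). A fully first-order method for stochastic bilevel optimization. *ICML*.
- A. Laborieux et al. (2021). Scaling equilibrium propagation to deep ConvNets by drastically reducing its gradient estimator bias. *Front. Neurosci.*
- Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, K. Wu (2021). A theory of multiple-source adaptation with limited target labeled data. arXiv:2007.09762.
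- L. Pan, J. Yang (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- R. Pan et al. (2024). ScaleBiO: Scalable bilevel optimization for LLM data reweighting. arXiv:2406.19976.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- A. Roy, G. So, Y.-A. Ma (2023). Optimization on Pareto sets. arXiv:2308.02145.
- H. Shen, T. Chen (2023). On penalty-based bilevel gradient descent method. *ICML*.
- K. Takeuchi (1976). Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku*.
- A. Thudi et al. (2025). MixMin: Finding data mixtures via convex minimization. arXiv:2502.10510.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- J. Wang et al. (2025). TANDEM: Bi-level data mixture optimization with twin networks. *NeurIPS*; arXiv:2606.04401.
- Q. Xiao, T. Chen (2024). Unlocking global optimality in bilevel optimization: A pilot study. arXiv:2408.16087.
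- S. M. Xie et al. (2023). DoReMi: Optimizing data mixtures speeds up language model pretraining. *NeurIPS*.
- Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd, P. Glynn (2017). Stochastic mirror descent in variationally coherent optimization problems. *NeurIPS*.

## A Important Lemmas

Throughout this appendix, the hypotheses of Theorem 2 hold. Define
$$b_p=\nabla f_q(u_p),\qquad \xi_p=\nabla V(u_p)-b_p,\qquad W_p=\nabla^2V(u_p)-\nabla^2L_{\rm val}(u_p),$$
$$H_p=\nabla^2f_p(u_p)+\alpha^{-1}\nabla^2L_{\rm val}(u_p),\qquad a_p=H_p^{-1}b_p.$$
The vectors $a_p$ do not depend on the validation sample, and $\|W_p\|\le\beta$.

We use two published inequalities.

- If $\mathbb Ee^{\langle v,X\rangle}\le e^{v^\top\Sigma v/2}$ for all $v$, then $\|X\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\|\Sigma\|\tau}$ with probability at least $1-e^{-\tau}$ (Hsu et al., 2012).
- The average of $n$ independent centered vectors of norm at most $C$ has norm at most $C\sqrt{2\tau/n}$ with probability at least $1-2e^{-\tau}$ (Pinelis, 1994).

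**Lemma 1.** *With probability at least $1-\delta_0$, every $p\in\Delta$ satisfies*
$$\|\xi_p\|\le\zeta,\qquad |\langle a_p,\xi_p\rangle|\le\nu\big(\|a_p\|+\nu/\mu\big),\qquad \|W_pa_p\|\le\beta\iota\big(\|a_p\|+\nu/\mu\big). \tag{5}$$

*Proof.* Write $\bar\xi_p=\nabla V(u_p)-\nabla L_{\rm val}(u_p)$, so that $\|\xi_p-\bar\xi_p\|\le\delta$. Suppose $\|p-r\|_1\le\varepsilon$. Strong convexity gives $\mu\|u_p-u_r\|\le\|\nabla f_p(u_r)\|\le G\varepsilon$. Hence
$$\|b_p-b_r\|\le\kappa G\varepsilon,\qquad \|H_p-H_r\|\le(\beta+2\rho G/\mu)\varepsilon,\qquad \|W_p-W_r\|\le2\rho G\varepsilon/\mu.$$
Since $\|b_p\|\le G$ and $H_p\succeq\mu I$, each of
$$\|\bar\xi_p-\bar\xi_r\|,\qquad \mu\|a_p-a_r\|,\qquad \|(W_p-W_r)a_p\|$$
is at most $A\varepsilon$.

Take $\varepsilon=(1+An\sqrt d/s)^{-1}$, so that $A\varepsilon\le s/(n\sqrt d)$. Choose an $\varepsilon$-net of $\Delta$ in $\ell_1$ with at most $(3/\varepsilon)^m$ points. Put $\iota_0=\sqrt{2\tau/n}$, $\nu_0=s\iota_0$ and $\zeta_0=\nu_0+s\sqrt{d/n}$. At a net point $r$, the two inequalities above and the scalar sub-Gaussian bound give
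$$\|\bar\xi_r\|\le\zeta_0,\qquad|\langle a_r,\bar\xi_r\rangle|\le\nu_0\|a_r\|,\qquad\|W_ra_r\|\le\beta\iota_0\|a_r\|,$$
except with probability $5e^{-\tau}$. A union bound over the net costs $\delta_0$.

Now let $r$ be a net point within $\varepsilon$ of $p$. Since $A\varepsilon\le\nu_0$, we have $\|\bar\xi_p\|\le\zeta_0+\nu_0$ and
$$|\langle a_p,\bar\xi_p\rangle|\le(\nu_0+A\varepsilon)\|a_p\|+(\nu_0+\zeta_0)A\varepsilon/\mu\le2\nu_0\|a_p\|+3\nu_0^2/\mu .$$
Adding the error $\delta$ and using $\nu=2\nu_0+\delta$ proves the first two claims.

The third is trivial if $\iota=1$. Otherwise $\iota=2\iota_0$, and $\|W_pa_p\|\le\beta\iota_0\|a_p\|+3\kappa A\varepsilon$. The last term is at most $3\kappa s/n\le\kappa\iota\nu$. ∎

The next lemma is the core of the argument. It shows that the full noise level $\zeta$ enters only with a factor that vanishes as $\alpha$ grows.

**Lemma 2.** *Suppose (5) holds at $p$. Then $\alpha\|u_p-w_p\|\le(\|b_p\|+\zeta)/\mu$, and for either read-out*
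$$\frac{\|b_p\|^2}{4\beta}\le\langle g(p),p-q\rangle+\Phi,\qquad \Phi:=\frac{4\nu^2+\Pi\zeta^2}{\mu}. \tag{6}$$

*Proof.* Drop the subscript $p$ on $u,w,a,b,\xi,H,W$. Set $x=\alpha(u-w)$, and let $M$ be the average of $\nabla^2f_p+\alpha^{-1}\nabla^2V$ over the segment $[u,w]$. The optimality conditions for $u$ and $w$ give
$$Mx=b+\xi,\qquad \mu I\preceq M\preceq2\beta I.$$
This proves the first claim. Put $y=M^{-1}b$, $r=\|y\|$ and $B=\langle b,y\rangle$. Then
$$B\ge\mu r^2,\qquad B\ge\frac{\|b\|^2}{2\beta},\qquad\|x\|\le r+\frac\zeta\mu,\qquad\langle b,x\rangle=B+\langle y,\xi\rangle .$$

*Step 1: the random direction $y$ is close to $a$.* We have $H(a-y)=(M-H)y$. The Lipschitz Hessians give $\|M-H-W/\alpha\|\le\rho\|x\|/\alpha$. By (5) and $\iota\le1$,
$$\|Wy\|\le\|Wa\|+\beta\|a-y\|\le\beta\iota(r+\nu/\mu)+2\beta\|a-y\|.$$
Combining these and using $2\kappa/\alpha\le1/2$ yields
$$\|a-y\|\le\frac2\alpha\Big[\kappa\iota\Big(r+\frac\nu\mu\Big)+\frac\rho\mu\,r\Big(r+\frac\zeta\mu\Big)\Big].$$

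*Step 2: the linear noise term.* Let $c_1=\nu+4(\kappa\iota+\theta)\zeta/\alpha$. Using (5), $\nu\le\zeta$ and $\rho\zeta/\mu=\theta\mu$,
$$\begin{aligned}|\langle y,\xi\rangle|&\le\nu(r+\nu/\mu)+2\zeta\|a-y\|\\&\le c_1(r+\nu/\mu)+\frac{4\theta}{\alpha}\mu r^2\\&\le\Big(\frac14+\frac{4\theta}\alpha\Big)\mu r^2+\frac{2c_1^2}\mu .\end{aligned}$$

*Step 3: the curvature term.* Let $h=f_p-f_q$. Then $\nabla h(u)=-b$, and $\nabla^2h$ has norm at most $\beta$ and is $2\rho$-Lipschitz. Taylor expansion at $u$ gives, for both read-outs,
$$\langle g,p-q\rangle=\langle b,x\rangle+R,\qquad|R|\le\frac{\beta\|x\|^2}{2\alpha}.$$
For the standard read-out this implies $|R|\le(\kappa/\alpha)(\mu r^2+\zeta^2/\mu)$.

For the reflected read-out the quadratic terms cancel, so we also have $|R|\le\rho\|x\|^3/(3\alpha^2)$. If $r\ge\zeta/\mu$, the first bound gives $|R|\le(2\kappa/\alpha)\mu r^2$. Otherwise the second gives $|R|\le3\theta\zeta^2/(\alpha^2\mu)$. In every case,
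$$|R|\le\frac{2\kappa}\alpha\mu r^2+\frac{\Pi_0\zeta^2}\mu .$$

Since $(4\theta+2\kappa)/\alpha\le1/4$, Steps 2 and 3 give
$$\langle g,p-q\rangle\ge\frac B2-\frac{2c_1^2+\Pi_0\zeta^2}{\mu}.$$
Finally, $2c_1^2\le4\nu^2+64(\kappa\iota+\theta)^2\zeta^2/\alpha^2$, which proves (6). ∎

## B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $N=f_q+\alpha f_p$. Since $f_p-f_q=(1+\alpha)f_p-N$,
$$\alpha^{-1}\langle g(p),p-q\rangle=(1+\alpha)\,[f_p(w_p)-f_p(u_p)]+[N(u_p)-N(w_p)].$$
The first bracket is nonnegative. The function $N$ is $(1+\alpha)\beta$-smooth, $w_p$ minimizes it, and $\nabla N(u_p)=\nabla f_q(u_p)$. Comparing $w_p$ with one gradient step from $u_p$ shows that the second bracket is at least $\|\nabla f_q(u_p)\|^2/(2(1+\alpha)\beta)$. This proves (3).

Under Assumption 1, $\mathcal E(p)\le\|\nabla f_q(u_p)\|^2/(2\mu)$, which gives the bound on $\mathcal E$. So a stationary point has $u_p=u_q$, which is exactly the condition for solving (1).

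If $u_p=u_q$, then $w_p=u_q$ and $\Gamma^\alpha(p)=\min f_q$. At every $p$ we have $\Gamma^\alpha(p)\ge f_q(w_p)\ge\min f_q$. Hence solutions of (1) are global minimizers of $\Gamma^\alpha$, and these are stationary. ∎

**Proof of Theorem 2.** Strong convexity and Assumption 2 give
$$\mathcal E(p)\le\frac{(\|b_p\|+\delta)^2}{2\mu}\le\frac{\|b_p\|^2+\delta^2}{\mu}. \tag{7}$$
Since $\Pi\le1/2$ and $\zeta^2\le2\nu^2+2s^2d/n$,
$$\Phi\le\frac{5\nu^2+2\Pi s^2d/n}{\mu}. \tag{8}$$
On the event of Lemma 1, insert (6) and (8) into (7). The result follows from $\delta\le\nu$ and $\langle g(p),p-q\rangle\le\operatorname{gap}(p)$. ∎

**Proof of Corollary 1.** Here $\nu^2=8s^2\tau/n$.

For (a), the inequalities $\theta^2\le\kappa\alpha$ and $\alpha\ge16\kappa$ give $\Pi\le137\kappa/\alpha$. If $n\ge\rho^2s^2\tau/\mu^4$, then $\theta\le\sqrt8+\sqrt{d/\tau}\le3\sqrt{1+d/\tau}$, so the stated choice of $\alpha$ meets both conditions.

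For (b), quadratic losses have $\theta=0$, and so $\Pi s^2d/n\le\iota^2s^2/4\le\nu^2/4$. For a general fixed instance, $\theta$ and $\iota$ are $\tilde O(n^{-1/2})$, and hence so is $\Pi$. ∎

## C Proof of Theorem 3

**(i)** Use the instance of Section 4 with
$$c^2=\frac{\kappa^2s^2d}{144\,\alpha_0\mu^2n}.$$
It satisfies both assumptions with $\rho=\delta=0$, and $\mathcal E(e_2)=\mu c^2/2$ has the stated value. Chernoff's bound gives $\Pr(\chi_d^2\le d/2)\le(\sqrt e/2)^{d/2}\le e^{-d/11}$. We work on the event $\|\bar z\|^2\ge s^2d/(2n)$.

Differentiating (4), for $\alpha\ge1$ and $t>0$,
$$\varphi'(t)=\frac{\varphi(t)}t\Big[\frac\mu{h_t}+\frac{\mu(1+\alpha)}{\mu+\alpha h_t}\Big]\le\frac{3\mu^2\beta^2c^2t}{2h_t^3},\qquad \psi'(t)=\frac{\alpha(\beta-\mu)\|\bar z\|^2}{2(\beta+\alpha k_t)^2}.$$
Also $\varphi'(0)=0$. Let $\alpha\in[\kappa,\alpha_0]$. At $t=1$ we have $\beta+\alpha k_1\le2\alpha\mu$ and $\beta-\mu\ge\beta/2$, so
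$$\varphi'(1)\le\frac{\beta s^2d}{96\,\alpha\mu^2n}<\frac{\beta s^2d}{32\,\alpha\mu^2n}\le\psi'(1).$$
Thus $e_2$ is a strict local minimizer.

If $\kappa=2$, then $h_t=\mu(1+t)$, $t/(1+t)^3\le4/27$ and $\beta+\alpha k_t\le3\alpha\mu$. For all $t\in[0,1]$,
$$\varphi'(t)\le\frac89\mu c^2<\frac{s^2d}{36\,\alpha\mu n}\le\psi'(t).$$
So the derivative of $\Gamma^\alpha$ is negative throughout, and $e_2$ is its only stationary point.

The exact objective $\mu x_t^2/2$ is minimized only at $t=0$. For quadratic losses, the reflected read-out equals $\alpha\langle\nabla f_i(u_p),w_p-u_p\rangle$. The vector $\nabla f_i(u_p)$ has no $y$-component. Therefore
$$g_2-g_1=\alpha\,[\beta(c-x_t)+\mu x_t]\,\frac{\mu x_t}{\mu+\alpha h_t},$$
which vanishes at $t=0$ and is positive for $t>0$. Hence $e_1$ is the only equilibrium.

This example also shows that $\Gamma^\alpha$ can be nonconvex in Theorem 1. There $\Gamma^\alpha=\varphi$. For $\kappa>6$ and $\alpha\ge1$, we have $\varphi'(1)<\mu c^2/4\le\varphi(1)-\varphi(0)$.

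**(ii)** This is a standard Assouad argument. Let $\sigma^2=2s^2/3$, $P_i=N(\sigma e_i,\sigma^2I_m)$ and $\ell(w;z)=\frac\mu2\|w\|^2-\langle z,w\rangle$. By Hoeffding's lemma, each mixture $P_q$ satisfies Assumption 2 with $\Sigma_p=s^2I_m$. The excess risk of a model $\hat w$ is $\frac\mu2\|\hat w-\sigma q/\mu\|^2$.

Put $t^2=1/(120n)$. For signs $v\in\{\pm1\}^{\lfloor m/2\rfloor}$, let
$$q^v=\tfrac1m\mathbf 1+t\sum_jv_j(e_{2j-1}-e_{2j}).$$
These points lie in $\Delta$ because $n\ge m^2$.

After dividing $z$ by $\sigma$, the density of $P_q$ relative to $N(0,I_m)$ is $\sum_iq_ie^{z_i-1/2}$. By Jensen's inequality it is at least $e^{\langle q,z\rangle-1/2}$. If $q$ and $q'$ differ in one sign, involving coordinates $i$ and $j$, then
$$\chi^2(P_q\|P_{q'})\le4t^2e^{-1/2}\,\mathbb E\big[(e^{2z_i}+e^{2z_j})e^{-\langle q',z\rangle}\big]\le8e^2t^2\le\frac1{2n}.$$
We used $\|2e_i-q'\|^2\le5$. By Pinsker's inequality, the laws of $n$ samples are within total variation $1/2$.

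Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that any estimate of $v$ has at least $\lfloor m/2\rfloor/4$ wrong signs in expectation, for some $v$. Estimate $v_j$ by the sign of $\hat w_{2j-1}-\hat w_{2j}$. Each wrong sign contributes at least $t^2\sigma^2/\mu$ to the excess risk, which gives the claim. ∎

## D Proof of Theorem 4

In case (a), set $\zeta=\Phi=\delta=0$. In both cases,
$$\frac{\|b_p\|^2}{4\beta}\le\langle g(p),p-q\rangle+\Phi,\qquad\alpha\|u_p-w_p\|\le\frac{\|b_p\|+\zeta}\mu,\qquad\frac{\zeta^2}{\beta\Lambda^2}\le\Phi. \tag{9}$$
In case (a), these follow from (3) and strong convexity. In case (b), they follow from Lemma 2 and $\zeta/\Lambda\le\nu$.

Define
$$T_k=\|u_k-u_{p_k}\|^2+\|w_k-w_{p_k}\|^2,\qquad X_k=\alpha^2\|w_k-u_k\|^2,\qquad\omega=\frac{\eta\mu}J\le\frac12 .$$
Let $\bar T,\bar X,\bar B$ be the averages over $k<K$ of $\mathbb ET_k$, $\mathbb EX_k$ and $\mathbb E\|b_{p_k}\|^2$. Put $\bar Y=(\bar B+\zeta^2)/\mu^2$. Write $\mathbb E_k$ for expectation given the first $k$ iterations.

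*Step 1: tracking.* The functions $f_p$ and $f_p+V/\alpha$ are $\mu$-strongly convex and $2\beta$-smooth. Their stochastic gradients have variance at most $2G^2$ by Assumption 3. A uniform block retains a $1/J$ fraction of inner products and squared norms in expectation. Since $\eta\le1/(2\beta)$, co-coercivity gives
$$\mathbb E_k\|u_{k+1}-u_{p_k}\|^2\le(1-\omega)\|u_k-u_{p_k}\|^2+2\eta^2G^2/J,$$
and likewise for $w$.

For either read-out, Assumption 3 gives
$$\max_i\hat g_{k,i}-\min_i\hat g_{k,i}\le G\sqrt{X_k}. \tag{10}$$
Hence $\|p_{k+1}-p_k\|_1\le\gamma G\sqrt{X_k}$. Both $u_p$ and $w_p$ are $(G/\mu)$-Lipschitz in $p$ for the $\ell_1$ norm, by the strong convexity argument in Lemma 1. Young's inequality with parameter $\omega/2$ now yields
$$\mathbb E_kT_{k+1}\le\Big(1-\frac\omega2\Big)T_k+\frac{5\eta^2G^2}J+\frac{6\gamma^2G^4X_k}{\omega\mu^2}.$$
Summing over $k$ and inserting $\gamma=\omega\mu/(400\Lambda^2\kappa^2G^2)$,
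$$\Lambda^2\bar T\le S+\varepsilon_1\bar X,\qquad S:=\Lambda^2\Big(\frac{2T_0}{\omega K}+\frac{10\eta G^2}\mu\Big),\qquad\varepsilon_1:=\frac{12}{400^2\Lambda^2\kappa^4}.$$
By (9) and the triangle inequality, $\bar X\le4\bar Y+4\Lambda^2\bar T$. Since $\varepsilon_1\le1/8$, these two inequalities give
$$\bar X\le8\bar Y+8S,\qquad\Lambda^2\bar T\le2S+8\varepsilon_1\bar Y. \tag{11}$$

*Step 2: the read-out error.* Write $p=p_k$, $b=b_p$ and $h=f_p-f_q$. By (9), at each of the points $u_p$, $w_p$ and $2u_p-w_p$,
$$\|\nabla h\|\le\|b\|+\beta\|u_p-w_p\|\le2\kappa\|b\|+\kappa\zeta/\alpha .$$
The corresponding iterates lie within $\sqrt{T_k}$, $\sqrt{T_k}$ and $\sqrt{5T_k}$ of these points. Taylor expansion of the $\beta$-smooth function $h$ gives, for either read-out,
$$\begin{aligned}|\langle\mathbb E_k\hat g_k-g(p),\,p-q\rangle|&\le(4\alpha\kappa\|b\|+2\kappa\zeta)\sqrt{T_k}+2\alpha\beta T_k\\&\le\frac{\|b\|^2}{8\beta}+\Phi+35\beta\kappa^2\Lambda^2T_k.\end{aligned} \tag{12}$$
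The second line uses the AM–GM inequality twice, $\alpha\le\Lambda$, and the last inequality in (9).

*Step 3: the weights.* By (10) and Hoeffding's lemma,
$$\mathrm{KL}(q\|p_{k+1})\le\mathrm{KL}(q\|p_k)-\gamma\langle\hat g_k,p_k-q\rangle+\gamma^2G^2X_k/8.$$
Sum over $k$, use $\mathrm{KL}(q\|p_0)\le\log m$, and apply (9) and (12):
$$\frac{\bar B}{8\beta}\le2\Phi+\frac{\log m}{\gamma K}+\frac{\gamma G^2}8\bar X+35\beta\kappa^2\Lambda^2\bar T.$$
After inserting (11), the coefficient of $S$ is at most $71\beta\kappa^2$. The term in $\bar Y$ is
$$\big(\gamma G^2+280\beta\kappa^2\varepsilon_1\big)\frac{\bar B+\zeta^2}{\mu^2}\le\Big(\frac1{800}+0.021\Big)\frac{\bar B+\zeta^2}{\beta\Lambda^2}\le\frac{\bar B}{16\beta}+\Phi .$$
Therefore
$$\frac{\bar B}{16\beta}\le3\Phi+\frac{\log m}{\gamma K}+71\beta\kappa^2S.$$

With the stated step sizes, the last two terms are
$$O\Big(\Lambda^2\kappa^3\Big(\frac{G^2}\mu+\mu T_0\Big)\sqrt{\frac{J\log m}K}\Big).$$
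By (7), $\mathbb E\,\mathcal E(\tilde p)\le(\bar B+\delta^2)/\mu$. Finally, $48\kappa\Phi+\delta^2/\mu\le12\,\mathcal E_{\rm stat}$, by (8) in case (b) and trivially in case (a). This proves the theorem. ∎
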